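\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title{Multilevel Compression for Decentralized Training:\\ Latency Plus Bandwidth with Polylogarithmic Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slow network delays training in two ways: information needs many rounds to cross it, and each link carries few bits per round. Published methods that combine gossip with compression pay the product of these two costs. We ask: \emph{can a decentralized method pay only their sum, however aggressive the compression?}

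We show that it can, even if the topology changes in every round. Let $n$ anonymous nodes communicate over any fixed but unknown sequence of graphs with spectral gap at least $1/\chi$, using messages of $B$ bits. We compute the exact sum of $d$-dimensional integer vectors in $\tilde O(\chi+d/B)$ rounds, for every $B$ down to a polylogarithmic size. For $12\le\chi\le n$, no protocol is faster by more than logarithmic factors. For nonconvex training, the result gives the rate $O(\sigma/\sqrt{nT})+\tilde O((\chi+d/B)/T)$ after $T$ rounds. The method, \emph{multilevel difference compression}, sparsifies a vector repeatedly and spreads each successive compression error over just enough nodes to dilute it.
\end{abstract}

\section{Introduction}

\citet{tang} asked whether decentralization and compression together can make training robust to both high latency and low bandwidth. Their difference compression algorithm, DCD-PSGD, showed that the two techniques are compatible. Its guarantee also ties them together: the relative compression error must be at most of the order of the spectral gap. Later algorithms accept any compression ratio, but they multiply the number of rounds by that ratio.

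On a fixed graph the product can be avoided by pipelining along a spanning tree. This abandons a main reason for using gossip, which is that it needs no routes and survives changes of topology. We show that the product can be avoided without routes, node identifiers, or replicas of neighboring models.

\paragraph{Problem Formulation.}
The nodes minimize
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d ,
\]
where node $i$ can draw one stochastic gradient of $f_i$ per round. In round $t$, the links are the pairs of nodes with positive weight in a matrix $W_t$. A node learns the weights of its current links and sends one message of at most $B$ bits on each. Messages on different links may differ. All messages are sent simultaneously, and then the graph may change completely. Nodes know the numerical parameters of the problem, including $n\ge2$, and have private randomness. Other local computation is free.

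\paragraph{Summary of Technical Contributions.}
Our main result (Theorem~\ref{thm:sum}) is an exact summation protocol that takes $\tilde O(\chi+d/B)$ rounds. The best bound that we can obtain from published work in this model is $\tilde O(\chi\lceil d/B\rceil)$. All control information is counted in $B$, and $B$ may be polylogarithmic in $n$, $d$ and $\chi$. No relation between the dimension and the size of the network is required. Thus compression by a factor of $\chi$ costs only logarithmic factors: a poorly connected network allows \emph{more} compression.

The protocol has two parts. A dispersal routine (Theorem~\ref{thm:disp}) moves data so that the content of each node comes from about $k$ different nodes. It uses each link at a rate proportional to $k/\chi$ and steers the data with one scalar per node. Multilevel difference compression (Theorem~\ref{thm:cycle}) applies this routine to compression errors of density $1/k$, for $k=1,2,4,\dots,\chi$. Every level then needs the same bandwidth. Corollary~\ref{cor:train} gives the training rate and Theorem~\ref{thm:lower} gives the lower bound.

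\paragraph{Definitions and notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, and $e_i$ is the $i$th unit vector.
\item $\bar u$ is the mean of the entries of $u\in\R^n$, and $a_+=\max\{a,0\}$.
\item $\clip_c(a)$ is the point of $[-c,c]$ closest to $a$.
\item $\ell=\lceil\log_2(4nd\chi U/\delta)\rceil$, where $U\ge1$ bounds the integers to be summed and $\delta\in(0,1)$ is the failure probability. The notation $\tilde O$ hides a fixed power of $\ell$.
\item $C$ denotes a sufficiently large absolute constant, which may differ between occurrences.
\end{itemize}

\section{Related work}

\paragraph{Compressed gossip} Let $\omega$ be the compression ratio. On a fixed graph, the number of rounds needed to halve the consensus error is $O(\omega\chi^2)$ for Choco-gossip \citep{choco}, $O(\omega\chi)$ for the scheme of \citet{power}, and $O(\omega\sqrt\chi\log\chi)$ for Ascent-gossip \citep{yangb}. Lower bounds of product form, such as the regret bounds of \citet{yanga}, concern a worst-case compressor. They do not apply to a protocol that chooses its own $B$-bit messages.

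\paragraph{Fixed networks} \citet{tyurin} determines, up to logarithms, the training time on a known graph with given bandwidths. His algorithms route along packings of trees computed in advance.

\paragraph{Time-varying networks} Without a bandwidth limit, the optimal network factor is $\chi$ \citep{kovalev,huang}. \citet{chen} prove convergence with sparsified messages. In the dynamic network model of \citet{klo}, network coding pipelines the dissemination of many tokens, using coefficient headers that grow with their number \citep{hk}. \citet{augustine} study dissemination without coding against an oblivious adversary. Computing a sum through dissemination would deliver $nd$ numbers to every node.

\paragraph{Techniques} Our compressor is random sparsification \citep{wangni}. Telescoping over levels is the principle of multilevel Monte Carlo \citep{giles}, which \citet{zukerman} used to remove compression bias. The use of random projections to choose what to mix comes from the cut-matching game \citep{krv}. Routing by local balancing in a changing graph goes back at least to \citet{al}, and clipped gossip was used for Byzantine robustness by \citet{he}. We also use the ratio estimate of push-sum \citep{kdg} and modular arithmetic as in \citet{moniqua}. Our contributions are the dispersal guarantee under link capacities and the branching scheme that turns it into averaging.

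\section{Preliminary: gossip with sparsification}

Consider one coordinate, with values $x\in\R^n$ at the nodes. Lazy gossip,
\[
x\gets\tfrac12(I+W_t)x ,
\]
contracts $x-\bar x\one$ by $1-1/(2\chi)$ per round and uses every link in every round. To serve $\chi$ coordinates in the same time, we may use a link for each coordinate only about once in $\chi$ rounds.

Suppose that each node keeps its value with probability $1/\chi$ and multiplies it by $\chi$. The surviving values, which we call \emph{particles}, are sparse enough to take random walks at full speed. In expectation this computes the average. Two problems remain. The particles are $\chi$ times too large, and the compression error is as large as they are. Discarding that error changes the average, while keeping it in place destroys consensus.

The error does have mean zero, independently across nodes. An error of size $k$ and density $1/k$ therefore becomes harmless if it is spread over about $k$ nodes, and it does not matter which nodes these are. A random walk is too wasteful for this purpose, since on a ring it makes $k^2$ moves to cover $k$ nodes. We need to do the same with about $k$ moves and without knowing the graph.

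\section{Multilevel, Decentralized Algorithms}

\begin{assumption}\label{ass:net}
The network satisfies the following conditions.
\begin{enumerate}
\item \textbf{Symmetric doubly stochastic matrices:} Each $W_t$ is symmetric and nonnegative, and $W_t\one=\one$.
\item \textbf{Spectral gap:} $\lambda_2(W_t)\le1-1/\chi$ for all $t$, where $\chi\ge1$.
\item \textbf{Oblivious changes:} The sequence $(W_t)$ is arbitrary and unknown to the nodes, but it does not depend on their random choices.
\end{enumerate}
\end{assumption}
We write $w_{ij}$ for the weights of the current round.

\subsection{Dispersal by clipped gossip}

Algorithm~\ref{alg:disp} moves particles without looking at their contents. In each stage, a Gaussian \emph{sketch} separates nodes whose contents have different origins. The sketch defines a potential $h$, which then evolves by gossip with a cap on the flow through each link. Particles labeled $+1$ move down the potential and particles labeled $-1$ move up. The two currents are equal, so the expected load of every node stays constant.

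\begin{algorithm}[ht]
\caption{Disperse$(\theta)$}\label{alg:disp}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $T_0=\lceil C\chi\ell^5\rceil$, $R=2\lceil C\ell^3\rceil$, $Q=C\ell/\theta^2$, and $c=Q/\chi$.
\STATE Each node $i$ draws independent standard Gaussian sketches $g_i^1,\dots,g_i^R$.
\FOR{stage $r=1,\dots,R$}
\STATE Agree on a number $m$ for which the values $h_i=\clip_1((g_i^r-m)/\theta)$ sum to zero.\label{line:m}
\STATE Each particle at $i$ takes a fresh label $s\in\{-1,+1\}$ with probability $\mu_i^s:=(1+sh_i)/2$.
\FOR{$T_0$ rounds}
\STATE Let $\phi_{ij}=\clip_c\big(w_{ij}(h_i-h_j)/2\big)$.
\STATE Each particle with label $s$ at $i$ moves to $j$ with probability $(s\phi_{ij})_+/(2\mu_i^s)$, where $0/0=0$.
\STATE Set $h_i\gets h_i-\sum_j\phi_{ij}$ and $\mu_i^s\gets(1+sh_i)/2$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

During stage $r$, the unused sketches $g^{r+1},\dots,g^R$ follow the \emph{expected} motion of a particle. Each is split between the two labels in the proportions $\mu_i^s$. The two parts are moved in the proportions given by the move probabilities, and are added together at the end of the stage.

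A sender does not know $h_j$ when it sends its message. It therefore \emph{offers} each particle with label $s$ to at most one neighbor, choosing $j$ with probability $o_{ij}^s/\mu_i^s$, where
\begin{equation}\label{eq:offer}
o_{ij}^s:=\tfrac12\min\{c,\,w_{ij}\mu_i^s\}\ \ge\ \tfrac12(s\phi_{ij})_+ .
\end{equation}
The same message contains $h_i$, the sketches and some random bits. After the exchange, both endpoints use these bits to accept the offer with probability $(s\phi_{ij})_+/(2o_{ij}^s)$. Rejected particles stay where they were. Line~\ref{line:m} and the rounding of all numbers are specified in Section~\ref{app:disp}, and the encoding of particles in Section~\ref{app:cycle}.

\begin{theorem}\label{thm:disp}
Under Assumption~\ref{ass:net}, let $\chi^{-1/2}\le\theta\le1$. Algorithm~\ref{alg:disp} takes $O(\chi\ell^8)$ rounds and uses $O(\ell^4)$ bits per message in addition to the particles. Given its Gaussians, particles move independently, and a particle starting at $a$ ends at $i$ with probability $K(a,i)$, where $K$ is doubly stochastic. Moreover:
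\begin{enumerate}
\item[(a)] $\E\max_i\|Ke_i-\one/n\|^2\le C\theta^2$.
\item[(b)] Given the Gaussians, if every node starts with $\lambda$ particles in expectation, then each message contains at most $C\lambda\ell/(\theta^2\chi)$ offered particles in expectation.
\end{enumerate}
\end{theorem}

\subsection{Multilevel difference compression approach}

Let $J=\lceil\log_2\chi\rceil$. For one coordinate, node $u$ draws $\Lambda_u\in\{0,\dots,J\}$ with $\Pr(\Lambda_u\ge j)=2^{-j}$. This defines nested unbiased sparsifications and their differences:
\[
x_u^{(j)}=2^jx_u\,1\{\Lambda_u\ge j\},\qquad
r_u^{(j)}=x_u^{(j)}-x_u^{(j+1)}\quad(j<J),\qquad r_u^{(J)}=x_u^{(J)} .
\]
Thus $\sum_{j=0}^Jr_u^{(j)}=x_u$, and $r_u^{(j)}=\pm2^jx_u$ whenever $\Lambda_u\ge j$.

\begin{algorithm}[ht]
\caption{One cycle of multilevel difference compression (MDC), for one coordinate}\label{alg:cycle}
\begin{algorithmic}[1]
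\STATE \textbf{Input:} a value $x_u$ at each node $u$.
\STATE Each node $u$ draws $\Lambda_u$. If $\Lambda_u=J$, it creates a particle of value $r_u^{(J)}$.
\STATE The particles follow the random walk $(I+W_t)/2$ for $\lceil C\chi\ell\rceil$ rounds.
\FOR{$j=J-1,\dots,0$}
\STATE Split every particle into two particles of half its value.
\STATE Each node $u$ with $\Lambda_u\ge j$ creates a particle of value $r_u^{(j)}$.
\STATE Move all particles by Disperse$(2^{-j/2})$.
\ENDFOR
\STATE \textbf{Output:} the total value at each node.
\end{algorithmic}
\end{algorithm}

We run $\beta=\lceil C(J+1)^2\rceil$ copies of Algorithm~\ref{alg:cycle} in parallel and let $x_i'$ be the mean of their outputs at $i$. All copies and all coordinates share the sketches and potentials. Their other random choices are independent.

\begin{theorem}\label{thm:cycle}
Under Assumption~\ref{ass:net}, the random map $x\mapsto x'$ is linear and always preserves $\sum_ix_i$. If $x$ is independent of the randomness of the cycle, then
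\[
\max_i\E(x_i'-\bar x)^2\le\frac1{100}\max_u\E x_u^2 .
\]
\end{theorem}

The right-hand side does not vanish at consensus, so we add a normalizer. The protocol \emph{MDC-Sum} does the following for every coordinate.
\begin{enumerate}
\item Set $z=\one$. Apply $\ell+2$ cycles to $x$ and $z$, letting each particle carry a value for both.
\item At node $i$, round $nx_i/z_i$ to the nearest integer, or use $0$ if $z_i=0$.
\item Perform $\lceil C\ell\rceil$ independent runs of these two steps on the original input, and output the most frequent answer.
\end{enumerate}

\begin{theorem}[Main theorem]\label{thm:sum}
Under Assumption~\ref{ass:net}, let every node hold a vector of $d$ integers in $[-U,U]$, and let $B\ge C\ell^6$. Run MDC-Sum with $\max\{\chi,C\ell^6d/B\}$ in place of $\chi$. It stops after
\[
O\Big(\ell^{11}\chi+\ell^{17}\frac dB\Big)=\tilde O\Big(\chi+\frac dB\Big)
\]
rounds. With probability at least $1-\delta$, every message fits in $B$ bits and every node outputs the exact sum of the vectors.
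\end{theorem}

An oversized message is truncated, and the run counts as a failure. We now apply the theorem to training.

\begin{assumption}\label{ass:opt}
The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. The stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.
\end{assumption}

Let \emph{MDC-PSGD} denote minibatch SGD in which the local gradients are rounded to a grid and added by MDC-Sum. Its parameters are given in the proof of the next result.

\begin{corollary}\label{cor:train}
Under Assumptions~\ref{ass:net} and~\ref{ass:opt}, let $0<\epsilon^2\le L\Delta$ and $B\ge C\log^6(nd\chi L\Delta/\epsilon^2)$. With probability at least $9/10$, all nodes running MDC-PSGD output the same point $\hat x$, with $\|\nabla f(\hat x)\|\le\epsilon$, after
\[
O\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}\Big)+\tilde O\Big(\Big(\chi+\frac dB\Big)\frac{L\Delta}{\epsilon^2}\Big)
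\]
rounds.
\end{corollary}

\paragraph{Linear speedup} With $L$ and $\Delta$ treated as constants, $T$ rounds give
\[
\|\nabla f(\hat x)\|^2=O\Big(\frac{\sigma}{\sqrt{nT}}\Big)+\tilde O\Big(\frac{\chi+d/B}{T}\Big).
\]
The first term contains no logarithm and depends on neither the topology nor the bandwidth. No bound on the differences between the $f_i$ is needed.

\paragraph{Consistency with uncompressed training} For $B\ge d/\chi$, the rate matches, up to logarithms, the one that \citet{huang} obtain by sending whole real vectors in every round.

\paragraph{Comparison with compressed gossip} Consider a ring whose nodes are reordered in every round, so that $\chi=\Theta(n^2)$, and let $B$ be polylogarithmic. Gossip on one block of coordinates at a time needs $\tilde O(n^2d)$ rounds for an average. MDC-Sum needs $\tilde O(n^2+d)$.

\section{Optimality}

\begin{theorem}\label{thm:lower}
Let $12\le\chi\le n$. Suppose that a randomized protocol with $B$-bit messages gives all nodes the sum of vectors in $\{-1,0,1\}^d$ with probability at least $2/3$, for every input and every sequence satisfying Assumption~\ref{ass:net}. Then it needs $\Omega(\chi+d/B)$ rounds, even with identifiers and shared randomness.
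\end{theorem}

For training, each term of Corollary~\ref{cor:train} has a published lower bound within a class of zero-respecting methods. \citet[Theorem 4]{huang} give the variance term and, for $\chi\le n$, the $\chi$ term. \citet[Theorem 5.2]{tyurin} gives the bandwidth term, up to logarithms, for methods that send subsets of coordinates across a cut consisting of one link. We do not claim a training lower bound for arbitrary protocols.

\section{Conclusion}

The costs of latency and bandwidth add, up to logarithmic factors, even with polylogarithmic messages and a topology that changes in every round. The result is asymptotic. We have not optimized the large logarithmic exponents, and we report no experiments. The proof uses symmetric weights and an oblivious graph sequence, and does not cover directed links or adaptive changes.

\newpage
\appendix
\begin{center}{\Large\bf Supplemental Materials: Proofs}\end{center}

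\paragraph{Proof organization} Section~\ref{app:general} shows that clipped gossip flattens a random potential despite its small cap. Sections~\ref{app:disp} and~\ref{app:cycle} analyze Algorithms~\ref{alg:disp} and~\ref{alg:cycle}. Section~\ref{app:lower} proves the lower bound. Section~\ref{app:ecd} explains why we do not use the second algorithm of \citet{tang} as a baseline.

\paragraph{Notations} Orient each link $e=\{i,j\}$ arbitrarily and put $\nabla_eu=u_i-u_j$. The spectral gap gives
\begin{equation}\label{eq:poincare}
\|u-\bar u\one\|^2\le\chi\sum_ew_e(\nabla_eu)^2 .
\end{equation}
A \emph{damped matrix} is a symmetric stochastic matrix $V$ with off-diagonal entries $v_{ij}\in[0,w_{ij}/2]$. It satisfies $0\preceq V\preceq I$, so
\begin{equation}\label{eq:energy}
\|Vu\|^2\le u^\top Vu=\|u\|^2-\sum_ev_e(\nabla_eu)^2 .
\end{equation}
For $Q\ge1$ and $c=Q/\chi$, define
\[
\cH(u)=\sum_e\min\{\chi w_e(\nabla_eu)^2,\ Q|\nabla_eu|\},\qquad
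(\cT u)_i=u_i-\sum_j\clip_c\big(w_{ij}(u_i-u_j)/2\big).
\]
Let $F(u)$ be the set of links on which the second entry of the minimum is strictly smaller. A subscript $t$ indicates that the weights are those of round $t$.

\section{General bounds for clipped gossip}\label{app:general}

The first lemma is a version of \eqref{eq:poincare} in which some links are charged only their total variation.

\begin{lemma}\label{lem:cut}
Let $u\ge0$ vanish on at least $n/5$ nodes, let $F$ be a set of links, and put $Y=\sum_{e\in F}|\nabla_eu|$. Then
\[
\sum_i(u_i-Y)_+^2\le5\chi\sum_{e\notin F}w_e(\nabla_eu)^2 .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the union of the intervals between $u_i$ and $u_j$, over $\{i,j\}\in F$. Its length is at most $Y$. Let $u_i'$ be the length of $[0,u_i]\setminus Z$. Then $u_i'\ge(u_i-Y)_+$, $\nabla_eu'=0$ on $F$, and $|\nabla_eu'|\le|\nabla_eu|$ everywhere. The support of $u'$ has at most $4n/5$ nodes, so Cauchy--Schwarz gives $n(\overline{u'})^2\le\frac45\|u'\|^2$. Hence $\|u'\|^2\le5\|u'-\overline{u'}\one\|^2$. Now apply \eqref{eq:poincare}.
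\end{proof}

Next we attach to each node a spread-out test distribution. These distributions are used only in the analysis. It is essential that they depend on the graph and not on the potential.

\begin{lemma}\label{lem:test}
Fix one matrix $W$ as in Assumption~\ref{ass:net}, and let $1\le Q\le n/5$. There are probability vectors $p^1,\dots,p^n$ such that
\begin{enumerate}
\item[(i)] the entries of $p^a$ that exceed $1/Q$ have total mass at most $1/16$, for every $a$;
\item[(ii)] for every $u\in\R^n$, at most $C\ell^2\cH(u)$ nodes $a$ satisfy $|u_a-\langle p^a,u\rangle|\ge1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be a nonempty set of nodes. We construct $p^a$ for $a\in A$ so that (i) holds for at least half of $A$, and (ii) holds within $A$ with $C\ell$ in place of $C\ell^2$. Keeping the successful vectors and repeating on the remaining nodes proves the lemma in at most $\ell$ repetitions.

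\emph{Construction.} Put $p_0^a=e_a$ and $p_{k+1}^a=V_kp_k^a$, where $V_k$ is the damped matrix with
\[
v_e^k=\min\{w_e/2,\ c/D_e^k\},\qquad D_e^k=\sum_{a\in A}|\nabla_ep_k^a| ,
\]
and $c/0=\infty$. Double stochasticity gives $\sum_{a\in A}p_k^a(i)\le1$ for all $i$.

For a probability vector $p$, the entry $(Vp)_i$ is a convex combination of $p_i$ and the midpoints $(p_i+p_j)/2$, the latter having weights $2v_{ij}$. The function $\psi(x)=x\ln x$ satisfies
\[
\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big)\ge\frac{(x-y)^2}{2(x+y)},
\]
because the second derivative of $s\mapsto\psi(b+s)+\psi(b-s)$ is at least $2/b$. By Jensen's inequality, applying $V$ therefore increases the entropy of $p$ by at least $\sum_{e=\{i,j\}}v_e(\nabla_ep)^2/(p_i+p_j)$.

Let $S=\lceil5120\chi\ln n\rceil$. Each entropy lies in $[0,\ln n]$, so at some step $k<S$ the total increase is at most $|A|\ln n/S$. Fix this $k$ and put $p^a=p_k^a$. With $F=\{e:v_e^k<w_e/2\}$, define
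\[
E_a=\sum_{e=\{i,j\}\notin F}w_e\frac{(\nabla_ep^a)^2}{p_i^a+p_j^a},\qquad
Y_a=\sum_{e\in F}|\nabla_ep^a| .
\]
By Cauchy--Schwarz, a link $e\in F$ contributes at least $v_e^k(D_e^k)^2/2=cD_e^k/2$ to the total increase. Thus
\begin{equation}\label{eq:entropy}
\sum_{a\in A}(E_a+cY_a)\le\frac{2|A|\ln n}{S}.
\end{equation}

\emph{Property (i).} Let $H_a$ be the mass of the entries of $p^a$ above $1/Q$, and put $u_i=(\sqrt{p_i^a}-1/(2\sqrt Q))_+$. This vector has at most $4Q\le4n/5$ nonzero entries, and
\[
|\nabla_eu|\le\sqrt Q\,|\nabla_ep^a|,\qquad(\nabla_eu)^2\le\frac{(\nabla_ep^a)^2}{p_i^a+p_j^a}.
\]
If $Y_a\le1/(4Q)$, the number $Y$ in Lemma~\ref{lem:cut} is at most $1/(4\sqrt Q)$. Then $u_i-Y\ge\sqrt{p_i^a}/4$ whenever $p_i^a>1/Q$, and the lemma gives $H_a\le80\chi E_a$. Otherwise $H_a\le1\le4QY_a$. In both cases $H_a\le80\chi(E_a+cY_a)$. By \eqref{eq:entropy}, $\sum_{a\in A}H_a\le|A|/32$. So at least half of $A$ has $H_a\le1/16$.

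\emph{Property (ii).} For an arbitrary $u$, telescoping gives
\begin{equation}\label{eq:flow}
u_a-\langle p^a,u\rangle=\sum_e\Gamma_e^a\nabla_eu,\qquad
\Gamma_e^a=\sum_{s<k}v_e^s\nabla_ep_s^a .
\end{equation}
The definition of $v_e^s$ gives $\sum_a|\Gamma_e^a|\le Sc$. For $\nu\in\R^A$, the vectors $\nu^s=\sum_a\nu_ap_s^a$ satisfy $\nu^{s+1}=V_s\nu^s$. Cauchy--Schwarz, $v_e^s\le w_e$ and \eqref{eq:energy} then give
\[
\sum_e\frac1{w_e}\Big(\sum_a\nu_a\Gamma_e^a\Big)^2
\le S\sum_{s<k}\sum_ev_e^s(\nabla_e\nu^s)^2\le S\|\nu\|^2 .
\]
Split the sum in \eqref{eq:flow} according to $F(u)$. The two bounds above, the second by duality, imply
\[
\sum_{a\in A}\Big|\sum_{e\in F(u)}\Gamma_e^a\nabla_eu\Big|\le\frac S\chi\cH(u),\qquad
\sum_{a\in A}\Big(\sum_{e\notin F(u)}\Gamma_e^a\nabla_eu\Big)^2\le\frac S\chi\cH(u).
\]
A deviation of $1/10$ requires one of the two parts to be at least $1/20$ in absolute value. This happens for at most $420(S/\chi)\cH(u)\le C\ell\cH(u)$ nodes of $A$.
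\end{proof}

\begin{lemma}\label{lem:flat}
Fix a doubly stochastic matrix $K$ and a number $0<\theta\le1$. Let $G$ be a standard Gaussian vector in $\R^n$, and let $\Pi$ be the Euclidean projection onto $\{h\in[-1,1]^n:\bar h=0\}$. Put
\[
h^0=\Pi(K^\top G/\theta),\qquad h^{t+1}=\cT_th^t .
\]
With $T_0$ and $Q$ as in Algorithm~\ref{alg:disp}, we have $\|h^{T_0}\|_\infty\le1/2$ with probability at least $35/36$.
\end{lemma}

\begin{proof}
The function $\clip_c$ is odd, nondecreasing and $1$-Lipschitz. Hence, for any $u,u'$, we have $\cT u-\cT u'=V(u-u')$ for some damped matrix $V$. It follows that $\cT$ preserves order and is nonexpansive in $\|\cdot\|$ and in $\|\cdot\|_\infty$. It is also odd, preserves the mean, and commutes with adding constants. Taking $u'=0$ and using \eqref{eq:energy} gives
\begin{equation}\label{eq:drop}
\|\cT u\|^2\le\|u\|^2-\sum_e\min\{w_e(\nabla_eu)^2/2,\ c|\nabla_eu|\}\le\|u\|^2-\frac{\cH(u)}{2\chi}.
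\end{equation}

\emph{Test averages.} Suppose that $Q\le n/5$. Let $p$ be a vector from Lemma~\ref{lem:test} for $W_t$, and obtain $p'$ by setting its entries above $1/Q$ to zero. Then $\|p'\|^2\le1/Q$, and $p'$ does not depend on $G$. The function $G\mapsto\langle p',h^t\rangle$ is odd and $1/(\theta\sqrt Q)$-Lipschitz. An $M$-Lipschitz function of $G$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2M^2)}$ \citep[Theorem 5.6]{blm}. Take $s=1/16$ and use (i). Except with probability $2nT_0e^{-Q\theta^2/512}$, we obtain
\begin{equation}\label{eq:tests}
|\langle p,h^t\rangle|\le1/8\quad\text{for all $t<T_0$ and all test vectors $p$ of $W_t$.}
\end{equation}
The constant in $T_0$ chosen below does not depend on $Q$. We can therefore choose the constant in $Q$ so that the exceptional probability is at most $1/36$. Assume \eqref{eq:tests} from now on. If $Q>n/5$, no such assumption is needed.

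\emph{Counting high nodes.} Let $N_t(b)=|\{i:h_i^t>b\}|$ and $\varepsilon=1/(4\ell)$. For $b\ge1/4$, put $u=(h^t-b\one)_+$ and $u^*=\min\{u/\varepsilon,1\}$, entrywise. We claim that
\begin{equation}\label{eq:count}
N_t(b+\varepsilon)\le C\ell^2\cH_t(u^*)\le C\ell^2\varepsilon^{-2}\cH_t(u).
\end{equation}
The second inequality follows from $|\nabla_eu^*|\le|\nabla_eu|/\varepsilon$.

If $Q\le n/5$, Markov's inequality for the nonnegative vector $\one+h^t$ gives $\langle p^a,u^*\rangle\le(9/8)/(5/4)=9/10$. Every counted node has $u_a^*=1$, so (ii) proves the claim.

If $Q>n/5$, then $\overline{h^t}=0$ implies that $u^*$ vanishes on at least $n/5$ nodes. Apply Lemma~\ref{lem:cut} to $u^*$ and $F(u^*)$, noting that $Y\le\cH_t(u^*)/Q$. If $Y\le1/2$, it gives $N_t(b+\varepsilon)\le20\cH_t(u^*)$. Otherwise $n<5Q\le10\cH_t(u^*)$. This proves \eqref{eq:count}.

\emph{Decay.} Let $\Psi_t(b)=\|(h^t-b\one)_+\|^2$, which is at most $N_t(b)$. Order preservation gives $(h^{t+1}-b\one)_+\le\cT_tu$. By \eqref{eq:drop} and \eqref{eq:count},
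\[
\Psi_{t+1}(b)\le\Psi_t(b)-\frac{N_t(b+\varepsilon)}{C\chi\ell^4}.
\]
Since $\Psi\ge0$, within $O(\chi\ell^4)$ rounds of any time $t$ there is a time $t'\ge t$ with $N_{t'}(b+\varepsilon)\le N_t(b)/2$. Apply this $\ell$ times, starting from $b=1/4$. As $2^\ell>n$, we reach $N_t(1/2)=0$ within $O(\chi\ell^5)$ rounds. The maximum of $h^t$ never increases. The same argument applies to $-h^t$.
\end{proof}

\section{Analysis for Algorithm~\ref{alg:disp}}\label{app:disp}

\paragraph{Finite precision} Let $\eta=2^{-\lceil C\ell\rceil}$. The initial Gaussians are clipped to $[-C\ell,C\ell]$. The sketches are rounded to multiples of $\eta$ after each operation. The initial potentials and all flows $\phi_{ij}$ are rounded toward zero to multiples of $\eta$. The rounded flows are still antisymmetric and satisfy \eqref{eq:offer}, and the potentials remain in $[-1,1]$. All move probabilities are defined from these rounded quantities.

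Line~\ref{line:m} is implemented by bisection. The mean of $\clip_1((g_i^r-m)/\theta)$ is a nonincreasing, $1/\theta$-Lipschitz function of $m$. It passes from $1$ to $-1$ on a known interval of length $2^{O(\ell)}$. To evaluate it, the nodes run rounded lazy gossip on one scalar for $O(\chi\ell)$ rounds. They then pass on the smallest estimate for another $O(\chi\ell)$ rounds. This leaves every node with the same estimate, because the product of the lazy matrices over that period has only positive entries. After $O(\ell)$ bisection steps, the nodes have a common $m$ at which the mean is zero up to any prescribed error $2^{-O(\ell)}$.

\begin{lemma}\label{lem:stage}
The transition matrix $M$ of every stage is doubly stochastic. Condition on the Gaussians of the earlier stages, and let $K$ be the product of their transition matrices. Let $G$ be the initial Gaussian vector of the present stage, $g=K^\top G$, and $y_a=Ke_a-\one/n$. On an event $\mathcal G$ of probability at least $11/12$:
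\begin{enumerate}
\item[(i)] every column of $M$ gives weight at least $1/5$ to each of $\{b:g_b\le m+2\theta\}$ and $\{b:g_b\ge m-2\theta\}$;
\item[(ii)] $(g_a-g_b)^2\le C\ell\|y_a-y_b\|^2$ for all $a,b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start one particle at every node. By induction, the expected number at $i$ with label $s$ is always $\mu_i^s$. Indeed, both quantities change in a round by
\[
\tfrac12\sum_j\big[(s\phi_{ji})_+-(s\phi_{ij})_+\big]=-\tfrac s2\sum_j\phi_{ij}.
\]
Since $\mu_i^++\mu_i^-=1$, the matrix $M$ is doubly stochastic.

Unused sketches do not affect the motion, so $G$ is independent of $K$. Without rounding or clipping, the present sketch would be $g$. Also, $\Pi(v)$ is obtained by subtracting a constant from $v$ and clipping, with the constant chosen to make the mean zero. So the unrounded potentials would be the vectors $h^t$ of Lemma~\ref{lem:flat}.

Suppose that no entry of $G$ was clipped. Stochastic transitions are nonexpansive in $\|\cdot\|_1$, so the computed sketch $\hat g$ satisfies $\|\hat g-g\|_1\le CnRT_0\eta$. The entries of $\clip_1((\hat g-m\one)/\theta)-\Pi(\hat g/\theta)$ all have the same sign. Their absolute values therefore sum to $n$ times the bisection error. The map $\Pi$ is nonexpansive in $\|\cdot\|$ and the maps $\cT_t$ are nonexpansive in $\|\cdot\|_\infty$, while rounding adds at most $n\eta$ per entry and round. With sufficiently small $\eta$ and bisection error, it follows that $\|\hat g-g\|_\infty\le\theta$ and that the computed potentials stay within $1/10$ of $h^t$.

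Let $\mathcal G$ be the event that no entry of $G$ was clipped, that $\|h^{T_0}\|_\infty\le1/2$, and that (ii) holds. Each condition fails with probability at most $1/36$. This follows from Lemma~\ref{lem:flat} and Gaussian tail bounds, since $g_a-g_b=\langle y_a-y_b,G\rangle$.

On $\mathcal G$, the final masses satisfy $\mu_i^s\ge(1-3/5)/2=1/5$. Label $-1$ is issued only at nodes with $\hat g_b<m+\theta$, and label $+1$ only at nodes with $\hat g_b>m-\theta$. This proves (i).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:disp}}
\begin{proof}
There are $R$ stages of $T_0+O(\chi\ell^2)$ rounds each. A header contains $O(R)$ numbers of $O(\ell)$ bits. Headers do not depend on the particles, so particles move independently given the Gaussians. Double stochasticity follows from Lemma~\ref{lem:stage}. In the setting of (b), node $i$ always holds $\lambda\mu_i^s$ particles with label $s$ in expectation. It therefore offers $\lambda(o_{ij}^++o_{ij}^-)\le\lambda c$ particles to $j$ in expectation, which proves (b).

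For (a), use the notation of Lemma~\ref{lem:stage} and put $\Phi_p=\sum_a\|y_a\|^p$ for $p\in\{2,2\ell\}$. A stage replaces $y_i$ by $y_i'=\sum_aM(a,i)y_a$. By convexity $\Phi_p$ never increases, and it is at most $n$.

For vectors $y,y'$, convexity and the parallelogram identity give
\begin{align*}
\Big\|\frac{y+y'}2\Big\|^p
&\le\frac{\|y\|^{p-2}+\|y'\|^{p-2}}2\Big(\frac{\|y\|^2+\|y'\|^2}2-\frac{\|y-y'\|^2}4\Big)\\
&\le\frac{\|y\|^p+\|y'\|^p}2-\frac{\|y\|^{p-2}+\|y'\|^{p-2}}8\,\|y-y'\|^2 .
\end{align*}
The second line uses Chebyshev's sum inequality. Draw $a,b$ independently from column $i$ of $M$. By Jensen's inequality,
\[
\|y_i'\|^p\le\E_a\|y_a\|^p-\tfrac14\E_{a,b}\big[\|y_a\|^{p-2}\|y_a-y_b\|^2\big].
\]
On $\mathcal G$, for each $a$, property (i) gives $|g_a-g_b|\ge|g_a-m|-2\theta$ with probability at least $1/5$ over $b$. Use (ii) and sum over $i$. With $\alpha=1/(C\ell)$, the new potential satisfies
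\begin{equation}\label{eq:krv}
\Phi_p'\le\Phi_p-\alpha\,1_{\mathcal G}\sum_a\|y_a\|^{p-2}\big(|g_a-m|-2\theta\big)_+^2 .
\end{equation}
Put $\tilde g_a=g_a-\bar g=\langle y_a,G\rangle$. We have $\E\tilde g_a^4=3\|y_a\|^4$ and $\Pr(\mathcal G^c)\le1/12$. Cauchy--Schwarz therefore gives $\E[1_{\mathcal G}\tilde g_a^2]\ge\|y_a\|^2/2$. We also use $(s-s')_+^2\ge s^2/2-s'^2$ for $s,s'\ge0$.

\emph{The first $R/2$ stages.} Take $p=2$. Since $\sum_a(g_a-m)^2\ge\sum_a\tilde g_a^2$, inequality \eqref{eq:krv} gives
\[
\E[\Phi_2'\mid K]\le\Phi_2-\frac\alpha4\big(\Phi_2-16n\theta^2\big).
\]
Let $\Phi_2^*$ be the value after $R/2$ stages. Then $\E\Phi_2^*\le17n\theta^2$.

\emph{The last $R/2$ stages.} Condition on the first half, and put $\tau=32\theta^2+10\Phi_2^*/n$ and $p=2\ell$. Summing (i) over the columns shows that each of its two sets has at least $n/5$ nodes. So on $\mathcal G$,
\[
|m-\bar g|\le2\theta+\sqrt{5\|\tilde g\|^2/n},
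\qquad\text{and hence}\qquad
\big(|g_a-m|-2\theta\big)_+^2\ge\frac{\tilde g_a^2}2-32\theta^2-\frac{10\|\tilde g\|^2}n .
\]
Given the earlier stages, $\E\|\tilde g\|^2=\Phi_2\le\Phi_2^*$. Thus \eqref{eq:krv} gives, under the same conditioning,
\[
\E\Phi_p'\le\Phi_p-\alpha\sum_a\|y_a\|^{p-2}\Big(\frac{\|y_a\|^2}4-\tau\Big)
\le\Phi_p-\frac\alpha8\Big(\Phi_p-n(8\tau)^{p/2}\Big).
\]
The last step follows by separating the cases $\|y_a\|^2\ge8\tau$ and $\|y_a\|^2<8\tau$. Our choice of $R$ ensures that $(1-\alpha/8)^{R/2}\le\theta^p\le(8\tau)^{p/2}$. At the end, therefore, $\E\Phi_p\le2n(8\tau)^{p/2}$ given the first half, and
\[
\E\max_a\|y_a\|^2\le(\E\Phi_p)^{2/p}\le(2n)^{1/\ell}\,8\tau\le16\tau .
\]
Averaging over the first half, where $\E\tau\le202\theta^2$, proves (a).
\end{proof}

\section{Analysis for Algorithm~\ref{alg:cycle}}\label{app:cycle}

Let $K_J$ be the transition matrix of the initial walk, and let $K_j$ be that of Disperse$(2^{-j/2})$ for $j<J$. A particle that descends from node $u$ has value $\pm2^jx_u$ during level $j$. Condition on all Gaussians of the cycle. By double stochasticity, the expected number of particles at a node during level $j$, for one copy and one coordinate, is the same number $\lambda_j$ at all nodes. We have $\lambda_J=2^{-J}$ and $\lambda_j=2\lambda_{j+1}+2^{-j}$, so
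\begin{equation}\label{eq:load}
\lambda_j=(J-j+1)2^{-j}.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:cycle}}
\begin{proof}
No random choice depends on $x$, so the map is linear. It preserves the sum because $\sum_jr_u^{(j)}=x_u$ and splitting preserves value.

Fix the output node $i$ and define
\[
\pi_{-1}=e_i-\one/n,\qquad \pi_j=K_j\pi_{j-1}=K_jK_{j-1}\cdots K_0e_i-\one/n .
\]
The vector $\pi_j$ is a convex combination of the centered columns of $K_j$. By Theorem~\ref{thm:disp}(a) and the contraction of lazy gossip,
\begin{equation}\label{eq:pi}
\E\|\pi_j\|^2\le C2^{-j}\quad(-1\le j<J),\qquad\|\pi_J\|^2\le\frac{2^{-J}}{200n}.
\end{equation}

Consider one copy, and condition on $x$ and the Gaussians. Once the $\Lambda_u$ are drawn, the expectation of its output at $i$, minus $\bar x$, is
\[
\sum_{j=0}^J\langle r^{(j)},\pi_j\rangle
=\langle x,\pi_J\rangle+\sum_{j<J}\sum_ur_u^{(j)}\big(\pi_j(u)-\pi_J(u)\big).
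\]
Now reveal the moves level by level. When a particle of value $v$ moves from $a$ to $b$ at level $j$, its contribution changes from $v\pi_j(a)$ to $v\pi_{j-1}(b)$. These changes have mean zero and are conditionally independent within a level. At the end, the contributions add up to the output at $i$ minus $\bar x$, because total value is conserved. So the conditional mean of this error is $\langle x,\pi_J\rangle$, and its conditional variance is the sum of the variances of the increments.

Let $X^2=\max_u\E x_u^2$, and recall that $x$ is independent of the cycle. For $j<J$, the variables $r_u^{(j)}$ are centered and uncorrelated, with second moments $2^jx_u^2$. By \eqref{eq:pi}, the expected variance due to sampling is at most
\[
X^2\sum_{j<J}2^j\E\|\pi_j-\pi_J\|^2\le CJX^2 .
\]
By \eqref{eq:load} and \eqref{eq:pi}, the expected variance due to the moves of level $j$ is at most
\[
\E\sum_{\text{particles}}v^2\pi_{j-1}(b)^2\le4^jX^2\lambda_j\E\|\pi_{j-1}\|^2\le C(J+1)X^2 .
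\]
The $\beta$ copies are conditionally independent. Hence
\[
\E(x_i'-\bar x)^2\le\E\langle x,\pi_J\rangle^2+\frac{C(J+1)^2X^2}\beta\le\frac{X^2}{200}+\frac{X^2}{200}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:sum}}
\begin{proof}
We first analyze the protocol with parameter $\chi$ and no limit on message length.

\emph{Correctness.} Fix a coordinate, with input mean $a$. The vector $x-az$ has mean zero after every cycle, and its initial entries are at most $2U$ in absolute value. By Theorem~\ref{thm:cycle}, after $\ell+2$ cycles,
\[
\E(x_i-az_i)^2\le4U^2\,100^{-\ell-2},\qquad\text{so}\qquad
\Pr\Big(|x_i-az_i|\ge\frac1{4n}\Big)\le\frac1{20}.
\]
The mean of $z$ is always $1$. The number $s=\max_i(\E(z_i-1)^2)^{1/2}$ starts at $0$, and a cycle replaces it by at most $(1+s)/10$. Hence $s\le1/9$ and $\Pr(z_i<1/2)\le4/81$. With probability at least $9/10$, therefore, $|nx_i/z_i-na|<1/2$ and node $i$ obtains the exact sum. By a Chernoff bound over the independent runs, all $nd$ final outputs are correct except with probability $\delta/3$.

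\emph{Rounds.} There are $O(\ell)$ runs, $O(\ell)$ cycles per run, and $O(\ell)$ levels per cycle. This gives $O(\chi\ell^{11})$ rounds.

\emph{Message length.} A \emph{family} consists of the particles of one cycle with the same coordinate, copy and node of origin. Given the Gaussians, the trajectories of different families are independent. At level $j<J$, Theorem~\ref{thm:disp}(b) and \eqref{eq:load} bound the expected number of families in a message by
\[
d\beta\lambda_j\,\frac{C\ell2^j}\chi=O(\ell^4d/\chi).
\]
During the initial walk, the bound is $d\beta2^{-J}$, which is no larger. There are $2^{O(\ell)}$ messages in total. By a Chernoff bound, all of them contain $O(\ell+\ell^4d/\chi)$ families, except with probability $\delta/3$.

The sender groups the offered particles by coordinate, carried values and label, and sends each group once with its count. A family contributes to at most four groups, and counts are at most $2^{O(\ell)}$. A cycle multiplies the common denominator of the values by $\beta$, and their largest magnitude by at most $n2^{J+1}$. So the values are represented exactly by $O(\ell^2)$ bits.

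Particles in a group are interchangeable. The endpoints therefore need only agree on the number accepted, which is binomial. The sender attaches a uniform random number, and both endpoints apply the inverse distribution function to it. Truncating that number to $k$ bits changes the outcome with probability at most $(\text{count}+1)2^{-k}$. With $k=O(\ell)$, no outcome in the whole execution changes, except with probability $\delta/3$.

Including headers, messages thus have $O(\ell^6(1+d/\chi))$ bits. Finally, Assumption~\ref{ass:net} remains true if $\chi$ is increased to $\chi'=\max\{\chi,C\ell^6d/B\}$. Since $B\ge C\ell^6$, we have $\chi'\le\max\{\chi,d\}$, so $\ell$ at most doubles. For large $C$ the messages fit in $B$ bits, and the number of rounds is $O(\chi'\ell^{11})$.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:train}}
\begin{proof}
Set
\[
N=\Big\lceil\frac{80L\Delta}{\epsilon^2}\Big\rceil,\quad
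b=1+\Big\lfloor\frac{160\sigma^2}{n\epsilon^2}\Big\rfloor,\quad
\kappa=\frac{\epsilon}{7\sqrt d},\quad
U=\lceil43nN\sqrt d\rceil,\quad
\delta=\frac1{30(N+1)} .
\]
Then $\ell=O(\log(nd\chi L\Delta/\epsilon^2))$. Start at $x_0=0$. In step $k$, each node averages $b$ stochastic gradients at $x_k$, divides by $\kappa$, rounds to integers, and reduces modulo $U$. The nodes call MDC-Sum and replace each entry of the result by its residue of least absolute value. They multiply by $\kappa/n$ to obtain $g_k$, and put $x_{k+1}=x_k-g_k/L$. One further call adds independent uniform integers modulo $N$, which selects the output uniformly from $x_0,\dots,x_{N-1}$.

Consider the ideal process, in which every sum is correct and there is no reduction modulo $U$. It satisfies
\[
\E\|g_k-\nabla f(x_k)\|^2\le\frac{2\sigma^2}{nb}+\frac{\kappa^2d}2\le\frac{\epsilon^2}{40}.
\]
Smoothness gives
\[
f(x_{k+1})\le f(x_k)-\frac1{2L}\|\nabla f(x_k)\|^2+\frac1{2L}\|g_k-\nabla f(x_k)\|^2 .
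\]
Hence $\frac1N\sum_{k<N}\E\|\nabla f(x_k)\|^2\le\epsilon^2/20$, and the ideal output fails with probability at most $1/20$.

We also have $\sum_{k<N}\E\|g_k\|^2\le3N\epsilon^2/20$. Except with probability $1/60$, every $g_k$ has norm at most $3\sqrt N\epsilon$. In that case all entries of the integer sums have magnitude at most $21n\sqrt{Nd}<U/2$, so reduction modulo $U$ loses nothing. Some call of MDC-Sum fails with probability at most $1/30$. These three probabilities add up to $1/10$. The number of rounds is $Nb+(N+1)\tilde O(\chi+d/B)$.
\end{proof}

\section{Analysis for the lower bound}\label{app:lower}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Give node $1$ a uniform vector in $\{-1,0,1\}^d$ and all other nodes zero.

For latency we use the sun-shaped graphs of \citet{huang}. Let $k=\lceil n/\chi\rceil$. In round $t$, as long as $tk+1<n$, join each of the nodes $(t-1)k+2,\dots,tk+1$ to all other nodes, with weight $1/n$. The nonzero eigenvalues of $I-W_t$ are $k/n$ and $1$, so Assumption~\ref{ass:net} holds. By induction, after such a round only nodes $1,\dots,tk+1$ depend on the input. Until node $n$ depends on it, that node is correct with probability at most $1/3$. So at least $(n-1)/k\ge\chi/4$ rounds are needed.

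For bandwidth, take a fixed clique on nodes $1,\dots,n-1$ with weights $1/(2n)$. Attach node $n$ to node $1$ with weight $1/2$. For $u\in\R^n$, let $a$ be its mean on the clique and put $S=\sum_{i<n}(u_i-a)^2$. Then
\[
\|u-\bar u\one\|^2\le3S+2(u_n-u_1)^2\le12\Big(\frac S4+\frac{(u_n-u_1)^2}2\Big)\le12\sum_ew_e(\nabla_eu)^2 ,
\]
so the gap is at least $1/12$. Fix all random choices. Node $n$ has at most $2^{(B+1)t}$ possible views after $t$ rounds. It is therefore correct with probability at most $2^{(B+1)t}3^{-d}$, which forces $t=\Omega(d/B)$.
\end{proof}

\section{Why extrapolation compression does not settle the question}\label{app:ecd}

Corollary~4 of \citet{tang} states that their second algorithm, ECD-PSGD, converges under any unbiased compression noise of bounded variance. The following example shows that this statement is incorrect.

Take $d=1$ and $f_i(x)=x^2/2$, with independent additive gradient noise of variance $\sigma^2>0$. Let the compressor add an independent uniform sign. Write $\bar q_t$ for the average of these signs over the nodes, and $\bar e_t$ for the average error of the estimated models. The recursions in their Section~4.2 give $\bar e_1=0$ and
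\[
\bar e_t=\Big(1-\frac2t\Big)\bar e_{t-1}+\frac2t\bar q_t=\sum_{r=2}^t\frac{2(r-1)}{t(t-1)}\bar q_r,\qquad
\bar x_{t+1}=(1-\gamma)\bar x_t+\bar e_t-\gamma\bar\xi_t ,
\]
where $\bar\xi_t$ is the average gradient noise. Their step size satisfies $\gamma=\Theta(T^{-1/2})$ and $\gamma\le\sqrt n/(\sigma\sqrt T)$. For large $T$, $T/2\le t<T$ and $2\le r\le t/2$, the coefficient of $\bar q_r$ in $\bar x_{t+1}$ is at least
\[
\frac{2(r-1)}{t^2}\sum_{s=r}^t(1-\gamma)^{t-s}\ge\frac{r-1}{\gamma t^2}.
\]
The $\bar q_r$ are independent with variance $1/n$. Hence
\[
\frac1T\sum_{t=1}^T\E|f'(\bar x_t)|^2=\Omega\Big(\frac1{n\gamma^2T}\Big)=\Omega\Big(\frac{\sigma^2}{n^2}\Big),
\]
which does not tend to zero. Their proof treats $\bar e_t$ as centered given the past, but it retains most of $\bar e_{t-1}$. Algorithm~\ref{alg:cycle} avoids such a drift by conserving the sum exactly.

\end{document}
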